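\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,microtype,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{model}{Model}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\done}{\hfill$\square$}

\title{Acquire Now, Inspect Later:\\ A Square-root Law for Bandits with a Vanishing Arm-reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a two-type bandit in which an arm acquired at time $t$ is optimal with a probability $\alpha(t)$ that decays to zero. Kalvit and Zeevi placed the boundary of learnability near $\alpha(t)\approx 1/t$, where their guarantees become vacuous. We determine the optimal regret across this boundary. Let $Q(t)=\prod_{s\le t}(1-\alpha(s))$. Whenever $t\alpha(t)$ has a limit in $[0,\infty]$, or stays between two positive constants, the optimal regret over $n$ pulls has order
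\[
\log n+\Big(\sum_{t\le n}\sqrt{Q(t)/t}\Big)^2 .
\]
For $\alpha(t)=c/(t+c)$ this is $\log n$, $\log^2 n$ or $n^{1-c}$ according as $c>1$, $c=1$ or $c<1$, however small the gap between the types. At $c=1$ we find the exact constant for known reward distributions. Our policies stockpile arms and inspect them much later. This is necessary: a policy that holds boundedly many arms can be forced to nearly linear regret where the optimum is logarithmic. We also show that no horizon-free policy is rate-optimal for $c\le 1$. Finally, we characterize the price of an unknown gap at $c=1$, which answers a question of Kalvit and Zeevi.
\end{abstract}

\section{Introduction}

\textbf{Background.} In the classical multi-armed bandit \cite{LR}, the alternatives are given at the outset. In reservoir models \cite{Berry,KZ20}, the decision maker draws them from an unlimited supply, and must find a good arm as well as recognize it. Kalvit and Zeevi \cite{KZ} let this supply deteriorate, as happens when a market loses its best participants. Their reservoir has two arm-types, with a gap $\Delta$ between the means. The probability $\alpha$ of drawing the better type decreases either with time (the \emph{exogenous} model) or with the number of draws (the \emph{endogenous} model).

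\textbf{What is known.} Regret is linear if $\sum_t\alpha(t)<\infty$ \cite{KZ}. For an exogenous reservoir with $\alpha(t)\propto t^{-\gamma}$ and $\gamma<1$, the same paper obtains regret $\mathcal{O}((\log n)^{1/(1-\gamma)})$ given a lower bound on $\Delta$, and $\mathcal{O}(n^\gamma\log n)$ without one. It asks whether a separation between $\Delta$-aware and $\Delta$-adaptive policies is inherent. Neither upper bound is informative at the rate $1/t$. The lower bound comes from an oracle that sees types, so it does not measure the effect of noise.

\textbf{The conflict between acquiring and inspecting.} In the exogenous model, a period spent testing an old arm is an opportunity lost for good. Rejecting an inferior arm takes about $\Delta^{-2}$ pulls. A policy that tests arms as it acquires them therefore uses only about a $\Delta^2$ share of its opportunities. When $\alpha(t)\approx c/t$, this turns the oracle's regret $n^{1-c}$ into roughly $n^{1-c\Delta^2}$. We show that this loss is avoidable. Arms do not deteriorate once acquired, so the decision maker can query in almost every period and work slowly through the backlog. The remaining question is how slowly, and the answer determines the optimal regret.

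\textbf{Contributions.} Let $Q(t)=\prod_{s\le t}(1-\alpha(s))$, and define
\begin{equation}\label{eq:FS}
F_n:=\sum_{t=1}^n Q(t),\qquad S_n:=\Big(\sum_{t=1}^n\sqrt{Q(t)/t}\Big)^2 .
\end{equation}
The oracle's regret is $\Delta F_n$. Our main result is that the optimal regret in the exogenous model has order $\log n+S_n$, under a mild regularity condition (Theorem~\ref{thm:main}). Without any regularity, one policy that knows neither $\alpha$ nor $\Delta$ is optimal up to a factor $\log n$ (Theorem~\ref{thm:all}). At the phase transition, where $F_n\sim\log n$ and $S_n\sim\log^2n$, we compute the exact constant (Theorem~\ref{thm:exact}). We then quantify the cost of an unknown gap, an unknown horizon and a limited stock (Theorems~\ref{thm:gap}--\ref{thm:capacity}). In the endogenous model waiting is harmless, and the optimal order is $\log n+F_n$ for every $\alpha$ (Theorem~\ref{thm:endo}). Table~\ref{tab} gives examples.

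\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
$\alpha(t)$ for large $t$ & Exogenous & Endogenous\\
\midrule
$ct^{-\gamma}$ with $0\le\gamma<1$, or $c/t$ with $c>1$ & $\log n$ & $\log n$\\
$(1+a/\log t)/t$ with $a\in\mathbb{R}$ & $(\log n)^{\max(1,\,2-a)}$ & $(\log n)^{\max(1,\,1-a)}$\\
$1/t$ & $\log^2 n$ & $\log n$\\
$c/t$ with $c<1$ & $n^{1-c}$ & $n^{1-c}$\\
$c/(t\log t)$ & $n/(\log n)^c$ & $n/(\log n)^c$\\
\bottomrule
\end{tabular}
\caption{Order of the optimal regret for a fixed gap.}\label{tab}
\end{table}

\subsection{Related literature}

\textbf{Bandits with an arm-reservoir.} The closest work is \cite{KZ}, from which we take both models and the oracle lower bound. Static reservoirs with an atom at the optimal mean are studied in \cite{KZ20,KZ23,dH}, where regret is logarithmic. In non-stationary infinite-armed bandits \cite{Kim,Suk}, the rewards of acquired arms change while the reservoir stays fixed. In the static and the non-stationary settings alike, postponing a query does not worsen its outcome.

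\textbf{Search for a rare population.} With a static supply and known distributions, quickest search is solved by repeated sequential probability ratio tests that never return to a discarded population \cite{LPXG}; see also \cite{MTN,CK}. Unknown parameters are treated in \cite{JHR}. Our inspection routine combines the staged tests of \cite{MTN} with time-sharing among guessed scales, as in \cite{JHR,Hyperband}, and we claim no novelty for it. What is new here is the timing of inspections and the matching lower bounds. For the exact constant we express a stopping value through the extremum of a random walk, a device that goes back to \cite{DLT}.

\textbf{Search and discovery.} Discovering alternatives and inspecting them are separate actions in \cite{Grem,FP}. There, an unused action keeps its state, and index policies are optimal. The exogenous reservoir lacks this property, because it decays while it is ignored.

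\subsection{Outline of the paper}
\S\ref{sec:model} sets up the problem, \S\ref{sec:policies} describes the policies, and \S\ref{sec:results} states the results. \S\ref{sec:end} lists what remains open. All proofs are in the technical appendix.

\section{Problem formulation}\label{sec:model}

\textbf{Primitives.} Each arm is \emph{optimal}, with mean $\mu_1$, or \emph{inferior}, with mean $\mu_2=\mu_1-\Delta<\mu_1$. Types are hidden. Given the types, all rewards are independent, lie in $[0,1]$, and have the mean of their arm's type. The horizon is $n\ge3$, and we write $U:=\log n$ throughout.

\textbf{Reservoir access.} In each period the decision maker makes either a \emph{query}, which draws a new arm and pulls it once, or a \emph{replay} of an arm drawn earlier. A \emph{profile} is a non-increasing sequence $\alpha(1),\alpha(2),\dots$ in $(0,1)$. Types are drawn independently, in one of two ways.

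\begin{model}[Exogenous reservoir]\label{m:exo}
An arm queried in period $t$ is optimal with probability $\alpha(t)$.
\end{model}
\begin{model}[Endogenous reservoir]\label{m:endo}
The $j$th arm queried is optimal with probability $\alpha(j)$.
\end{model}

In the notation of \cite{KZ}, Model~\ref{m:endo} has $g(j-1)=\alpha(j)$. A profile is \emph{regular} if $\liminf t\alpha(t)>1$, or $\limsup t\alpha(t)<1$, or $t\alpha(t)$ stays between two positive constants. In particular, it is regular if $t\alpha(t)$ has a limit in $[0,\infty]$. The \emph{harmonic profile} with parameter $c>0$ is $\alpha(t)=c/(t+c)$. It has $Q(t)\asymp t^{-c}$, and $Q(t)=1/(t+1)$ at integer $t$ when $c=1$.

\textbf{Admissible controls.} Policies are non-anticipating and may be randomized. If $p_t$ is the probability that the arm pulled in period $t$ is inferior, the expected regret is $\E R_n=\Delta\sum_{t\le n}p_t$. For $\Delta\in(0,1/2)$ let
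\[
R_n^*:=\inf_{\text{policies}}\ \sup_{\text{reward distributions with gap }\Delta}\E R_n ,
\]
where the policy may depend on $n$, $\alpha$ and $\Delta$.

Most of our lower bounds hold on a single instance, and so apply even to policies that know the reward distributions. An \emph{overlapping pair} is an instance with i.i.d.\ rewards from $\nu_1$ (optimal) and $\nu_2$ (inferior), such that $\Lambda:=d\nu_1/d\nu_2$ takes values in $[1/\bar\Lambda,\bar\Lambda]$ for some finite $\bar\Lambda$. Any two Bernoulli distributions with distinct means in $(0,1)$ form such a pair.

\textbf{Notation.} The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on the profile, on $\Delta$, and on the overlapping pair when one is specified. They never depend on $n$, nor on the policy in a lower bound. We set $k_n:=\lfloor\log_2n\rfloor$ and $w_k:=2^kQ(2^k)$. Since $Q(t)/t$ decreases, grouping terms dyadically gives
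\begin{equation}\label{eq:dyadic}
F_n\asymp\sum_{k=0}^{k_n}w_k,\qquad S_n\asymp\Big(\sum_{k=0}^{k_n}\sqrt{w_k}\Big)^2 .
\end{equation}

\section{Stockpiling policies}\label{sec:policies}

Our policies have two parts. An \emph{inspector} decides which arm to replay, and a \emph{calendar} decides when it may do so.

\subsection{An inspector for an unknown gap}

The inspector works on a list of arms $1,2,\dots$ and looks for one whose type differs from that of arm~$1$. It gives a share $\omega_i\ge0$ of its effort to the guess $\Delta\approx2^{-i}$, where $\sum_{i\ge1}\omega_i\le1$. The default is $\omega_i=1/(i(i+1))$. Let $i(\Delta)$ be the least $i\ge1$ with $2^{-i}\le\Delta$.

\begin{algorithm}[H]
\caption{\texttt{INSPECT}$(n,\omega)$}\label{alg:inspect}
\begin{algorithmic}[1]
\For{round $r=1,2,\dots$, and each $i$ with $\omega_i2^r\ge1$}
\State Run \texttt{SCAN}$(i)$ afresh; abort it if it has not halted after $\lfloor\omega_i2^r\rfloor$ replays.
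\EndFor
\Statex \textbf{Subroutine} \texttt{SCAN}$(i)$\textbf{:}
\For{candidate $j=2,3,\dots$}
\For{stage $k=0,1,\dots,\lceil\log_2U\rceil$}
\State Replay arm $1$ and then arm $j$, each $2^{k+4}4^i$ times.
\State If their averages in this stage differ by less than $2^{-i-1}$, go to the next candidate.
\EndFor
\State Halt the inspector, and name the arm with the larger average in the last stage.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Inspection takes linear time]\label{prop:inspect}
Fix the types in the list. The probability that the inspector names an inferior arm within $n$ replays is at most $1/n$. Let $T$ be the number of replays until it halts, and let $Y$ be the first position by which both types have appeared. If $Y<\infty$ and $\omega_{i(\Delta)}>0$, then
\[
\E\Big[\max\Big\{1,\frac{T}{\Gamma(Y+U)}\Big\}^2\Big]\le2,\qquad\text{where }\ \Gamma:=\frac{2^{14}}{\omega_{i(\Delta)}\Delta^2}.
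\]
\end{proposition}

\subsection{Inspection calendars}

A calendar is a deterministic sequence of periods $b(1)<b(2)<\cdots$ with $b(\ell)\ge2\ell$.

\begin{algorithm}[H]
\caption{\texttt{STOCK}$(n,\omega,b)$}\label{alg:stock}
\begin{algorithmic}[1]
\For{$t=1,\dots,n$}
\If{the inspector has halted} replay the arm it named.
\ElsIf{$t=b(\ell)$ for some $\ell$} make the inspector's $\ell$th replay.
\Else{} query a new arm and append it to the inspector's list.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Policy dynamics.} The inspector's $\ell$th replay concerns one of the first $\ell$ arms, and at least $\ell$ queries precede period $b(\ell)$. The policy is therefore well defined.

We use two kinds of calendar. The \emph{uniform} calendar with integer spacing $d\ge2$ is $b(\ell)=d\ell$. Given positive weights $x_0,\dots,x_{k_n}$ with sum at most $1$, the \emph{weighted} calendar is $b(\ell)=\lceil\varphi^{-1}(\ell)\rceil$, where
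\begin{equation}\label{eq:phi}
\varphi(t):=\frac14\Big[U\psi\Big(\frac tU\Big)+\sum_{k=0}^{k_n}2^k\psi\Big(\frac{x_kt}{2^k}\Big)\Big],\qquad\psi(z):=\min\{z^2,\sqrt z\}.
\end{equation}
It supplies on the order of $2^k$ replays by time $2^k/x_k$.

\begin{proposition}[Regret of \texttt{STOCK}]\label{prop:stock}
\begin{enumerate}
\item With the uniform calendar, in Model~\ref{m:exo},
\[
\E R_n\le\frac{Cd}{\omega_{i(\Delta)}\Delta}\Big(U+\sum_{t=1}^nQ(t)^{1-1/d}\Big),
\]
where $C$ depends only on $\alpha(1)$. In Model~\ref{m:endo}, the exponent $1-1/d$ can be replaced by $1$.
\item In Model~\ref{m:exo}, let $\tilde\alpha\le\alpha$ be a profile with $\sup_tt\tilde\alpha(t)<\infty$, and define $\tilde w_k$ from $\tilde\alpha$. With the weighted calendar and the default $\omega$, uniformly in the weights,
\[
\E R_n\lesssim U+\sum_{k=0}^{k_n}\tilde w_k/x_k .
\]
\end{enumerate}
\end{proposition}

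\textbf{Operating principle.} The following heuristic explains the square root. When $\alpha(t)\asymp1/t$, giving up a share $x_k$ of the queries in one dyadic stretch of time multiplies the probability of holding no optimal arm by $e^{\Theta(x_k)}$. The damage is permanent, so the shares should have a bounded sum. Meanwhile, slow inspection inflates the oracle's cost $w_k$ at scale $2^k$ to $w_k/x_k$. The minimum of $\sum_kw_k/x_k$ subject to $\sum_kx_k=1$ is $(\sum_k\sqrt{w_k})^2$. Our lower bound shows that no adaptive policy escapes this trade-off.

\section{Optimal regret in the two reservoir models}\label{sec:results}

\subsection{Exogenous reservoirs}

All statements in this subsection concern Model~\ref{m:exo}.

\begin{theorem}[Square-root law]\label{thm:main}
For every regular profile and every $\Delta\in(0,1/2)$,
\[
R_n^*\asymp\log n+S_n .
\]
The upper bound is attained by \texttt{STOCK} with a calendar that depends only on $n$ and $\alpha$, and with no knowledge of $\Delta$. On every overlapping pair, every policy has $\E R_n\gtrsim S_n$.
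\end{theorem}

\begin{corollary}[Phase transition]\label{cor}
For the harmonic profile, $R_n^*$ has order $\log n$ if $c>1$, order $\log^2n$ if $c=1$, and order $n^{1-c}$ if $c<1$. One policy, whose only input is $n$, attains all of these orders. The same policy is rate-optimal for every profile with $\liminf t\alpha(t)>1$ or $\limsup t\alpha(t)<1$.
\end{corollary}

Thus neither the threshold $c=1$ nor the exponent $1-c$ depends on the gap. In fact, noise never changes the polynomial order of regret, however erratic the profile.

\begin{theorem}[Arbitrary profiles]\label{thm:all}
For every profile, $R_n^*\gtrsim\log n+F_n$. With the default $\omega$ and uniform spacing $d=\lceil\log n\rceil$, \texttt{STOCK} satisfies
\[
\E R_n\le C\,\frac{\log^2(2/\Delta)}{\Delta}\,(\log n)(\log n+F_n),
\]
where $C$ depends only on $\alpha(1)$.
\end{theorem}

\textbf{Remarks.} \textbf{(i)} By Corollary~\ref{cor} with $c=1$, no policy can remove the extra factor $\log n$. \textbf{(ii)} Proposition~\ref{prop:stock} with $d=2$ gives regret $o(n)$ whenever $\sum_t\alpha(t)=\infty$. The necessary condition of \cite{KZ} is therefore also sufficient.

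We next solve the critical case to first order. For an overlapping pair, let $L_k$ be the product of $\Lambda$ over the first $k$ rewards of one arm. Write $\P_1$ and $\P_2$ for the laws of this arm under $\nu_1$ and $\nu_2$, and set
\begin{equation}\label{eq:kappa}
M:=\inf_{k\ge1}L_k,\qquad\theta:=\E_1\big[(1-1/M)^+\big]\in(0,1),\qquad\kappa:=\theta^{-1}\exp(-\E_1\log M).
\end{equation}

\begin{theorem}[Exact constant at the transition]\label{thm:exact}
Let $\alpha(t)=1/(t+1)$. On every overlapping pair,
\[
\lim_{n\to\infty}\ \inf_{\text{policies}}\ \frac{\E R_n}{\log^2n}=\Delta\kappa .
\]
\end{theorem}

\textbf{Discussion.} The oracle's regret on this reservoir is only $(\Delta+o(1))\log n$. The policies in the proof know the pair. They replay arms whose posterior odds exceed a falling threshold, tuned so that an unsuccessful search replays with frequency about $1/\log(n/t)$. As an example, take Bernoulli means $(1\pm\Delta)/2$. Then $\log L_k$ is a multiple of a simple random walk, and the gambler's ruin formula gives
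\[
\theta=\frac{2\Delta^2}{1+\Delta},\qquad
\kappa=\frac{1+\Delta}{2\Delta^2}\Big(\frac{1+\Delta}{1-\Delta}\Big)^{\frac{1-\Delta}{2\Delta}-\Delta}.
\]
Hence $\Delta\kappa\sim e/(2\Delta)$ as $\Delta\to0$.

The next three results concern the resources that an optimal policy needs.

\begin{theorem}[Price of an unknown gap]\label{thm:gap}
Let $\alpha(t)=1/(t+1)$. There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item Fix one policy for each horizon. For $i\ge2$, let $\rho_i:=\limsup_n\Delta\,\E R_n/\log^2n$ on the Bernoulli instance with $\mu_2=1/2$ and $\Delta=2^{-i}$. Then $\sum_i1/\rho_i\le C$.
\item Conversely, let $\rho_2,\rho_3,\ldots\in(0,\infty]$ satisfy $\sum_i1/\rho_i\le1$. Then \texttt{STOCK} with $\omega_1=0$, $\omega_i=1/\rho_i$ and $d=\lceil\log n\rceil$ has $\E R_n\le C\rho_{i(\Delta)}\Delta^{-1}\log^2n$ on every instance with $\Delta<1/2$.
\end{enumerate}
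\end{theorem}

\textbf{Comparison of $\Delta$-aware and $\Delta$-adaptive policies.} The question of \cite{KZ} has a two-part answer. In the order of growth in $n$ there is no separation on any regular profile, by Theorem~\ref{thm:main}. In the dependence on $\Delta$ there is an unbounded one. At the transition, a $\Delta$-aware policy attains $\mathcal{O}(\Delta^{-1}\log^2n)$ by taking $\omega_{i(\Delta)}=1$. A $\Delta$-adaptive policy must lose a factor exceeding $\log(1/\Delta)\log\log(1/\Delta)$ for arbitrarily small gaps, while a factor of order $\log(1/\Delta)(\log\log(1/\Delta))^{1+\eta}$ suffices for any $\eta>0$.

\begin{theorem}[Price of an unknown horizon]\label{thm:anytime}
Take the harmonic profile with $c\le1$ and any overlapping pair. Every policy that does not depend on $n$ satisfies $\sum_{t\ge1}t^{-2}p_t^{-1/c}<\infty$. Consequently $\E R_n/S_n\to\infty$.
\end{theorem}

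For finite-armed bandits, suitable doubling schemes preserve polynomial or logarithmic rates \cite{BK}. Here no scheme can preserve the optimal rate.

Finally, say that a policy has \emph{capacity} $m$ if it keeps at most $m$ arms at the end of each period and never replays a discarded arm.

\begin{theorem}[Stockpiling is necessary]\label{thm:capacity}
Take the harmonic profile with any $c>0$, any overlapping pair, and $\beta\in[0,1)$. Policies with capacity $\mathcal{O}(n^\beta)$ satisfy
\[
\E R_n\ge n^{\,1-c+c(1-\theta)(1-\beta)-o(1)} .
\]
\end{theorem}

For $c\le1$, the optimal exponent is therefore out of reach for every $\beta<1$. Both algorithms of \cite{KZ} have capacity two, so their regret is at least $n^{1-c\theta-o(1)}$. For example, with $c=2$ and Bernoulli means $0.45$ and $0.55$, every policy of bounded capacity has regret above $n^{0.96}$ for large $n$. The regret of \texttt{STOCK} is $\mathcal{O}(\log n)$.

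\subsection{Endogenous reservoirs}

\begin{theorem}[Optimal regret for every profile]\label{thm:endo}
In Model~\ref{m:endo}, $R_n^*\asymp\log n+F_n$ for every profile and every $\Delta\in(0,1/2)$. The upper bound is attained by \texttt{STOCK} with the default $\omega$ and $d=2$.
\end{theorem}

The two models give the oracle the same regret. Under noise they differ: on $\alpha(t)=1/(t+1)$, the optimum is $\log n$ in one and $\log^2n$ in the other.

\section{Concluding remarks}\label{sec:end}

When a reservoir decays with time, noise replaces the sum $\sum_kw_k$ by $(\sum_k\sqrt{w_k})^2$, provided that arms can be stored. Three questions are left open. For exogenous profiles that are not regular, we determine the optimal regret only up to a factor $\log n$. Theorems~\ref{thm:anytime} and~\ref{thm:capacity} are lower bounds, and we do not prove matching upper bounds. Lastly, we treat two arm-types, as \cite{KZ} does, and have not studied a continuum of types.

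\begin{thebibliography}{99}\small
\bibitem{Berry} D. Berry, R. Chen, A. Zame, D. Heath and L. Shepp. Bandit problems with infinitely many arms. \emph{Ann. Statist.} 25, 1997.
\bibitem{BK} L. Besson and E. Kaufmann. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971.
\bibitem{CK} K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. \emph{COLT}, 2014.
\bibitem{DLT} D. Darling, T. Liggett and H. Taylor. Optimal stopping for partial sums. \emph{Ann. Math. Statist.} 43, 1972.
\bibitem{dH} R. de Heide, J. Cheshire, P. M\'enard and A. Carpentier. Bandits with many optimal arms. \emph{NeurIPS}, 2021.
\bibitem{FP} D. Fershtman and A. Pavan. Searching for ``arms'': experimentation with endogenous consideration sets. Working paper.
\bibitem{Grem} R. Greminger. Optimal search and discovery. arXiv:1911.07773.
\bibitem{JHR} K. Jamieson, D. Haas and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
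\bibitem{KZ20} A. Kalvit and A. Zeevi. From finite to countable-armed bandits. \emph{NeurIPS}, 2020.
\bibitem{KZ} A. Kalvit and A. Zeevi. Bandits with dynamic arm-acquisition costs. \emph{Allerton}, 2022. arXiv:2110.12118.
\bibitem{KZ23} A. Kalvit and A. Zeevi. Complexity analysis of a countable-armed bandit problem. \emph{ALT}, 2023.
\bibitem{Kim} J. Kim, M. Vojnovi\'c and S. Yun. Rotting infinitely many-armed bandits. \emph{ICML}, 2022.
\bibitem{LPXG} L. Lai, H. V. Poor, Y. Xin and G. Georgiadis. Quickest search over multiple sequences. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6, 1985.
\bibitem{Hyperband} L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. \emph{J. Mach. Learn. Res.} 18, 2018.
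\bibitem{MTN} M. Malloy, G. Tang and R. Nowak. The sample complexity of search over multiple populations. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{Suk} J. Suk and J. Kim. Tracking most significant shifts in infinite-armed bandits. \emph{ICML}, 2025.
\end{thebibliography}

\newpage
\appendix
\section*{Technical appendix}

Appendix~\ref{app:upper} analyzes the policies, and Appendix~\ref{app:tools} develops the framework for lower bounds. Appendix~\ref{app:main} combines them to obtain the optimal rates. Appendices~\ref{app:exact}--\ref{app:capacity} prove Theorems~\ref{thm:exact}--\ref{thm:capacity} in turn.

\section{Analysis of Algorithms~\ref{alg:inspect} and~\ref{alg:stock}}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:inspect}}

Let $D$ be the difference of the two averages in stage $k$ of \texttt{SCAN}$(i)$. By Hoeffding's inequality, conditionally on the past,
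\begin{equation}\label{eq:hoeff}
\P\big(|D-\E D|\ge2^{-i-1}\big)\le2\exp(-4\cdot2^k).
\end{equation}
An inferior arm can be named only if this deviation occurs in a last stage, where its probability is at most $2n^{-4}$. At most $n$ stages begin within $n$ replays, which proves the first claim.

Now let $i=i(\Delta)$ and $m=16\cdot4^i\le64/\Delta^2$, and consider a scan that is not aborted. Each candidate $j<Y$ has the type of arm $1$. By \eqref{eq:hoeff}, its test uses on average at most
\[
2m\Big(1+\sum_{k\ge1}2^{k+1}e^{-4\cdot2^{k-1}}\Big)\le3m
\]
replays. With probability at least $15/16$, these tests together use at most $48mY$ replays. Candidate $Y$, if reached, uses at most $8mU$ replays, and passes all stages with probability at least $1-\sum_{k\ge0}2e^{-4\cdot2^k}\ge15/16$. So, whatever the past, the scan halts within $48m(Y+U)$ replays with probability at least $7/8$.

Let $r_0$ be the first round with $\omega_i2^{r_0}\ge48m(Y+U)$. Then $2^{r_0+1}\le\Gamma(Y+U)$, and rounds $1,\dots,r$ use fewer than $2^{r+1}$ replays. Hence $\P(T>2^k\Gamma(Y+U))\le8^{-k-1}$ for $k\ge0$. The expectation in the statement is at most $1+\sum_{k\ge0}4^{k+1}8^{-k-1}=2$. \done

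\subsection{Proof of Proposition~\ref{prop:stock}}

Define the list by imagining that queries continue forever outside the calendar. The calendar is deterministic, so we may condition on the types in this list and apply Proposition~\ref{prop:inspect}. In particular,
\begin{equation}\label{eq:basic}
\E R_n\le\Delta\big(1+\E[b(T)\wedge n]\big).
\end{equation}
Let $Y_1$ and $Y_2$ be the positions of the first optimal and the first inferior arm, so that $Y=\max(Y_1,Y_2)$. Since $\P(Y_2>j)\le\alpha(1)^j$, the moment $\E Y_2^2$ is bounded in terms of $\alpha(1)$. In Model~\ref{m:endo}, $\P(Y_1>t)=Q(t)$. In Model~\ref{m:exo}, an arm's position is at most the period of its query, so
\begin{equation}\label{eq:Y1}
\P(Y_1>t)\le\prod_{s\le t,\ s\notin\{b(1),b(2),\dots\}}(1-\alpha(s)).
\end{equation}

\textbf{Uniform calendar.} Proposition~\ref{prop:inspect} gives $\E[b(T)\wedge n]\le2d\Gamma(\E[Y\wedge n]+U)$. The sequence $-\log(1-\alpha(s))$ is non-increasing, so the multiples of $d$ carry at most a share $1/d$ of each partial sum. The right side of \eqref{eq:Y1} is thus at most $Q(t)^{1-1/d}$. Summing the tail probabilities of $Y_1$ and using \eqref{eq:basic} proves part~1.

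\textbf{Weighted calendar.} The function $\psi$ is increasing and $2$-Lipschitz. It satisfies $\psi(z)\le z$, $\psi(\lambda^2z)\ge\lambda\psi(z)$ for $\lambda\ge1$, and $\int_0^\infty\psi(z)z^{-2}dz=3$. Hence $\varphi$ is $1$-Lipschitz with $\varphi(t)\le t/2$, so $b$ is a calendar. Moreover, for $\lambda\ge1$,
\[
\varphi^{-1}(\lambda z)\le\lambda^2\varphi^{-1}(z),\qquad\sum_{\ell\ge1}\frac1{b(\ell)}\le\int_0^\infty\frac{\varphi(t)}{t^2}\,dt\le\frac32 .
\]
Since $\varphi(U)\ge U/4$ and $\varphi(2^k/x_k)\ge2^k/4$, the first inequality gives $\varphi^{-1}(U)\le16U$ and $\varphi^{-1}(2^{k+1})\le64\cdot2^k/x_k$. The second inequality shows that $\prod_\ell(1-\tilde\alpha(b(\ell)))\gtrsim1$. By \eqref{eq:Y1}, therefore, $2^k\,\P(Y_1\ge2^k)\lesssim\tilde w_k$.

Put $Z=\max\{1,T/(\Gamma(Y+U))\}$. On $\{Y_1\le n\}$ we have $T\le2\Gamma Z\max(Y_1,Y_2U)$, and so
\[
b(T)\le1+4\Gamma^2Z^2\big(\varphi^{-1}(Y_1)+16Y_2^2U\big).
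\]
On $\{Y_1>n\}$ we use $n\le\varphi^{-1}(n)$. As $\E[Z^2\mid\text{types}]\le2$,
\[
\E[b(T)\wedge n]\lesssim U+\E\varphi^{-1}(Y_1\wedge n)\le U+\sum_{k=0}^{k_n}\P(Y_1\ge2^k)\,\varphi^{-1}(2^{k+1})\lesssim U+\sum_{k=0}^{k_n}\frac{\tilde w_k}{x_k}.
\]
With \eqref{eq:basic}, this proves part~2. \done

\section{Framework for the lower bounds}\label{app:tools}

\begin{lemma}[Baseline]\label{lem:base}
In both models, $p_t\ge Q(t)$ on every instance, and $R_n^*\gtrsim\log n+F_n$.
\end{lemma}

\textit{Proof.} With probability $Q(t)$, all the arms that could be drawn by period $t$ are inferior. This is the oracle bound of \cite{KZ}.

For the logarithm we use a standard change of measure. Take Bernoulli instances $A$ and $A'$ with means $(\frac12,\frac12-\Delta)$ and $(\frac12+\Delta,\frac12)$. Let $\P_*$ be the law under which types are drawn as usual but all rewards are Bernoulli$(\frac12)$. Let $N$ be the expected number of inferior pulls under $A$, and put $N'=N/(1-\alpha(1))$. The expected number of queries under $A$ is at most $N'$. So the event $E$ that there are at most $2N'$ queries has $\P_A(E)\ge1/2$.

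The chain rule gives $\mathrm{KL}(\P_A\|\P_*)\le N\log2$. Data processing gives $\mathrm{KL}(\P_A\|\P_*)\ge\frac12\log(1/\P_*(E))-\log2$. Thus $\P_*(E)\ge4^{-N-1}$. The laws $\P_{A'}$ and $\P_*$ agree on the event that every queried arm is inferior, and under $\P_*$ the policy learns nothing about types. This event therefore has probability at least $(1-\alpha(1))^{2N'}4^{-N-1}=e^{-CN}/4$, where $C$ depends only on $\alpha(1)$. The larger of the two regrets is at least $\Delta\max\{N,ne^{-CN}/4\}\gtrsim\log n$. \done

\textbf{The null run.} For the rest of this section, fix a policy and an overlapping pair in Model~\ref{m:exo}. Label each arm by the period of its query, and let $\pi_t$ be the label pulled in period $t$. Let $N_s(t)$ be the number of pulls of arm $s$ before period $t$, and $L_s(t)$ the product of $\Lambda$ over the corresponding rewards. If period $s$ was a replay, then $N_s(t)=0$ and $L_s(t)=1$.

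Let $\P_0$ be the law of the \emph{null run}, in which all rewards come from $\nu_2$. Let $\varepsilon_s$ be the $\P_0$-probability that period $s$ is a replay, with $\varepsilon_s=0$ beyond the horizon. For real $y\ge0$ define
\[
B(y):=\sum_{s\le y}\varepsilon_s,\qquad H(y):=\sum_{s\le y}\alpha(s)\varepsilon_s,\qquad G(y):=Q(y)e^{H(y)} .
\]
Here $B$ measures inspection effort, and $H$ measures the opportunities lost to it. The function $G$ is non-increasing. Put $a_s:=\alpha(s)/(1-\alpha(s))$, so that $1+a_s\ge e^{\alpha(s)}$. For the harmonic profile, $a_s=c/s$.

\begin{lemma}[Regret as a functional of the null run]\label{lem:id}
For every $t$,
\begin{equation}\label{eq:id}
p_t=Q(t)\,\E_0\prod_{s\le t,\ s\ne\pi_t}\big(1+a_sL_s(t)\big)\ \ge\ G(t).
\end{equation}
\end{lemma}

\textit{Proof.} Give every period $s\le t$ a latent type, whether or not a query is made in it. Given these types, the history up to the choice of $\pi_t$ has density $\prod_{s\text{ optimal}}L_s(t)$ with respect to $\P_0$. Summing over the type vectors in which $\pi_t$ is inferior gives
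\[
p_t=\E_0\Big[(1-\alpha(\pi_t))\prod_{s\le t,\ s\ne\pi_t}\big(1-\alpha(s)+\alpha(s)L_s(t)\big)\Big],
\]
which is the identity. For the inequality, keep only the factors of replay periods, none of which equals $\pi_t$, and apply Jensen's inequality. \done

Let $B_m(t)$ be the $\P_0$-expected number of arms pulled more than $m$ times by period $t$. Note that $B_1(t)\le B(t)$. The next lemma says that a policy which has examined $y$ arms in depth fares no better, up to a constant, than if the reservoir had closed at time $y$.

\begin{lemma}[Uninspected arms do not help]\label{lem:coarse}
Suppose $\alpha(s)\le C_1/s$ for all $s$, and $(\E_2\Lambda^2)^m\le\chi$. Then $p_t\ge c_0G(y)$ whenever $y\ge\max\{1,B_m(t)\}$. The constant $c_0>0$ depends only on $C_1$, $\alpha(1)$ and $\chi$.
\end{lemma}

\textit{Proof.} If $y\ge t$, use Lemma~\ref{lem:id}. Let $y<t$, and let $\bar L_s$ be the product of $\Lambda$ over the first $m\wedge N_s(t)$ rewards of arm $s$. As processes in $t$, both $\bar L_s$ and $\bar L_s^2/(\E_2\Lambda^2)^{m\wedge N_s(t)}$ are $\P_0$-martingales. So $\E_0\bar L_s=1$ and $\E_0\bar L_s^2\le\chi$.

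Put $V_s=\bar L_s\mathbf{1}\{N_s(t)\le m\}\le L_s(t)$ and $q_s=\P_0(N_s(t)>m)$. Then $\sum_sq_s\le y$, and $\E_0V_s\ge1-\sqrt{\chi q_s}$ by Cauchy--Schwarz. With all sums over $y<s\le t$,
\[
\sum_{s\ne\pi_t}\log(1+a_sV_s)\ge\sum a_sV_s-\frac12\sum a_s^2V_s^2-\Big(\sum a_s^2V_s^2\Big)^{1/2},
\]
where the last term bounds the omitted summand. Let $A=\sum_{s>y}a_s^2$. It is at most $C/y$, with $C$ depending on $C_1$ and $\alpha(1)$. By Cauchy--Schwarz again, the expectation of the right side is at least
\[
\sum a_s-\sqrt{\chi Ay}-\frac{\chi A}2-\sqrt{\chi A}\ \ge\ \log\frac{Q(y)}{Q(t)}-C' .
\]
The replay periods $s\le y$ contribute at least $H(y)$ more to the expected logarithm of the product in \eqref{eq:id}. Jensen's inequality finishes the proof. \done

\begin{lemma}[Inspection budget]\label{lem:budget}
For every $\sigma>0$, $\ \sum_{t\ge1}\big(\alpha(t)-\alpha(t+1)\big)B(t)e^{-\sigma H(t)}\le1/\sigma$.
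\end{lemma}

\textit{Proof.} Let $h(t)=\sum_{r\le t}(\alpha(r)-\alpha(r+1))B(r)$. Exchanging sums gives $h(t)=\sum_{s\le t}\varepsilon_s(\alpha(s)-\alpha(t+1))\le H(t)$. The series is thus at most $\sum_t(h(t)-h(t-1))e^{-\sigma h(t)}\le\int_0^\infty e^{-\sigma u}du$. \done

\begin{lemma}[Typical periods at the transition]\label{lem:typical}
Let $\alpha(t)=1/(t+1)$, and consider policies, one per horizon, with $\E R_n=\mathcal{O}(U^2)$. Let $\mathcal{T}$ be the set of integers $t\in[e^{\sqrt U},n]$ with $H(t)-H(t/U^4)\le U^{-1/2}$. For every $\sigma>0$ and all positive numbers $y_t$,
\begin{equation}\label{eq:CS}
\Big(\sum_{t\in\mathcal{T}}\frac{e^{\sigma H(t)}}{y_t}\Big)\Big(\sum_{t\in\mathcal{T}}\frac{y_te^{-\sigma H(t)}}{t^2}\Big)\ge(1-o(1))U^2 .
\end{equation}
Moreover, for fixed $\sigma>0$ and fixed $K$,
\begin{equation}\label{eq:budget}
\sum_{t\in\mathcal{T}}\frac{(B(t)+Kt/U^3)\,e^{-\sigma H(t)}}{t^2}\le\frac1\sigma+o(1).
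\end{equation}
\end{lemma}

\textit{Proof.} Summing $p_t\ge e^{H(t)}/(t+1)$ over $n/2\le t\le n$ gives $e^{H(n/2)}=\mathcal{O}(U^2)$. Since $H(n)\le H(n/2)+1$, we get $H(n)=\mathcal{O}(\log U)$. Exchanging sums,
\[
\sum_{t\le n}\frac{H(t)-H(t/U^4)}t\le H(n)(1+4\log U)=\mathcal{O}(\log^2U).
\]
By Markov's inequality, $\sum_{t\in\mathcal{T}}1/t\ge U-\mathcal{O}(\sqrt U\log^2U)$. Now \eqref{eq:CS} is Cauchy--Schwarz. For \eqref{eq:budget}, use Lemma~\ref{lem:budget} and $\alpha(t)-\alpha(t+1)=(1-o(1))t^{-2}$ on $\mathcal{T}$. \done

\section{Proofs of the optimal rates}\label{app:main}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\textbf{Lower bound in the critical window.} Suppose $c_1/t\le\alpha(t)\le C_1/t$ for all $t$. Fix an overlapping pair and a policy. For $0\le k\le k_n$, let $t_k$ be the largest integer $t\le n$ with $B(t)\le2^k$. Then $t_k\ge2^k$. Put
\[
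z_k:=2^k/t_k\le1,\qquad Z_k:=\sum_{j\le k}z_j,\qquad g_k:=Q(2^k)e^{H(2^k)/2}.
\]
Lemma~\ref{lem:coarse} with $m=1$ gives $p_t\gtrsim g_k$ whenever $t\le t_k$. The $g_k$ decrease geometrically, because
\[
\frac{g_{k+1}}{g_k}\le\exp\Big(-\frac12\sum_{2^k<s\le2^{k+1}}\alpha(s)\Big)\le e^{-c_1/4}.
\]
Hence $p_t\gtrsim\sum_{k:\,t_k\ge t}g_k$. Summing over $t$,
\begin{equation}\label{eq:levels}
\sum_{t\le n}p_t\gtrsim\sum_kt_kg_k=\sum_k\frac{w_k}{z_k}\,e^{H(2^k)/2}.
\end{equation}

Next we bound $H(2^k)$ from below. If $j\ge2$ and $t_j<n$, then $B(t_j)>2^j-1$, so $B(t_j)-B(t_{j-1})\ge2^{j-2}$. It follows that $H(t_j)-H(t_{j-1})\ge c_1z_j/4$. The remaining $z_j$, those with $j<2$ or $t_j=n$, sum to at most $4$. Also $H(t_k)-H(2^k)\le C_12^{-k}B(t_k)\le C_1$. Therefore
\[
H(2^k)\ge\tfrac14c_1(Z_k-4)-C_1 .
\]
Let $\sigma=c_1/8$. Since $\sum_kz_ke^{-\sigma Z_k}\le\int_0^\infty e^{-\sigma u}du=1/\sigma$, inequality \eqref{eq:levels} and Cauchy--Schwarz give
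\[
\sum_{t\le n}p_t\gtrsim\sum_k\frac{w_k}{z_k}e^{\sigma Z_k}\ge\sigma\Big(\sum_k\sqrt{w_k}\Big)^2\asymp S_n .
\]

\textbf{Upper bound in the critical window.} Apply Proposition~\ref{prop:stock}.2 with $\tilde\alpha=\alpha$ and $x_k=\sqrt{w_k}/\sum_j\sqrt{w_j}$. By \eqref{eq:dyadic}, the regret is $\lesssim U+S_n$.

\textbf{The other regular profiles.} We use the weights
\begin{equation}\label{eq:weights}
x_k=\frac13\Big(\frac1{k_n+1}+\frac1{(k_n+1-k)^2}\Big),
\end{equation}
which depend only on $n$ and have sum less than $1$.

Suppose $\liminf t\alpha(t)>c'>1$, and take $\tilde\alpha(t)=\min\{\alpha(t),c'/t\}$. Then $w_k\le\tilde w_k\lesssim2^{-(c'-1)k}$. So $S_n\asymp F_n\asymp1$, and Proposition~\ref{prop:stock}.2 gives regret $\lesssim U$.

Suppose $\limsup t\alpha(t)<c'<1$, and take $\tilde\alpha=\alpha$. Then $w_k\lesssim2^{-(1-c')(k_n-k)}w_{k_n}$. So $S_n\asymp F_n\asymp w_{k_n}$, and the regret is $\lesssim U+\sum_k(k_n+1-k)^2w_k\lesssim U+S_n$.

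In both cases, $\E R_n\ge\Delta F_n\gtrsim S_n$ for every policy. For all regular profiles, the bound $R_n^*\gtrsim\log n$ comes from Lemma~\ref{lem:base}, and $R_n^*\gtrsim S_n$ follows by taking Bernoulli means $(\frac12+\Delta,\frac12)$. This proves Theorem~\ref{thm:main}.

For the harmonic profile, $w_k\asymp2^{(1-c)k}$, which gives the three orders in Corollary~\ref{cor}. The weights \eqref{eq:weights} were just shown to be rate-optimal in all the claimed cases except $c=1$. There they give $\sum_kw_k/x_k\lesssim U^2$, as required. \done

\subsection{Proofs of Theorems~\ref{thm:all} and~\ref{thm:endo}}

The lower bounds are Lemma~\ref{lem:base}. For the upper bounds use Proposition~\ref{prop:stock}.1, noting that the default weights satisfy $1/\omega_{i(\Delta)}\le C\log^2(2/\Delta)$. In Model~\ref{m:endo} take $d=2$. In Model~\ref{m:exo}, $d\ge\log n$ implies $Q(t)^{1-1/d}\le e\max\{Q(t),1/n\}$, and the sum of these terms is at most $e(F_n+1)$. \done

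\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{A potential for one arm}

Under $\P_1$, $L_k\to\infty$ almost surely, so the infimum $M$ is attained and $0<M\le\bar\Lambda$. The maximal inequality for the martingale $1/L_k$ gives $\P_1(M\le x)\le x$. In particular, $\log M$ is integrable. Define
\[
W(z):=\E_1\min\Big\{z,\frac1{M\wedge1}\Big\},\qquad N(x):=\min\{k\ge1:L_k\le x\}.
\]
Then $W(z)=z$ for $z\le1$, and $0\le W'(z)\le1/z$ for almost every $z>1$.

\begin{lemma}\label{lem:W}
For all $z,x>0$:
\begin{enumerate}
\item $\E_2W(z\Lambda)=\E_1\min\{z,1/M\}\ge W(z)-\theta$, with equality if $z\ge1$.
\item $\E_2L_{N(x)}=\P_1(M\le x)$. Also $\theta\in(0,1)$ and $\int_0^\infty\E_2[N(u)-1]\,du=1/\theta$.
\item The function $f(z):=W(z)-z/n$ satisfies $f\le U$. If $y\ge U^3$, then $\log(1+z/y)\ge(1-U^{-2})f(z)/y$.
\end{enumerate}
\end{lemma}

\textit{Proof.} (1) Under $\P_1$ we have $M=L_1(M'\wedge1)$, where $M'$ is a copy of $M$ independent of $L_1$. Changing measure on the first reward gives
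\[
\E_2W(z\Lambda)=\E_1[W(zL_1)/L_1]=\E_1\min\{z,1/M\}.
\]
Hence $W(z)-\E_2W(z\Lambda)=\E_1[\min\{z,1\}-\min\{z,1/M\};\,M>1]$. This is at most $\theta$, and equals $\theta$ if $z\ge1$.

(2) Since $\E_2\sqrt\Lambda<1$, the time $N(x)$ has a geometric tail under $\P_2$:
\begin{equation}\label{eq:tail}
\P_2(N(x)>k)\le\P_2(L_k>x)\le x^{-1/2}\big(\E_2\sqrt\Lambda\big)^k\qquad(k\ge1).
\end{equation}
A change of measure gives $\E_2L_{N(x)}=\P_1(N(x)<\infty)=\P_1(M\le x)$. By part (1), the process $W(L_k/x)+\theta(k-1)$, $k\ge1$, stopped at $N(x)$, is a $\P_2$-martingale. Its increments are bounded, so optional stopping gives
\[
\P_1(M\le x)/x+\theta\,\E_2[N(x)-1]=\E_1\min\{1/x,1/M\}.
\]
That is, $\theta\,\E_2[N(x)-1]=\E_1[1/M;\,M>x]$. This shows $\theta>0$, and the right side integrates to $1$ over $x>0$. Finally, $\theta\le1-1/\bar\Lambda<1$.

(3) For $z\ge1$, $f(z)\le1+\log z-z/n\le U$. So $f(z)\le z\wedge U$ for all $z$. Apply $\log(1+u)\ge(1-u)u$ with $u=(z\wedge U)/y\le U^{-2}$. \done

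In the rest of this appendix $a_s=1/s$, and all $o(1)$ terms are uniform in $t$.

\subsection{Upper bound}

\textbf{The policy.} Fix $\eta\in(0,1/2)$, and set
\[
\tau:=U^{5/3},\qquad D(t):=(1+\eta)U-\log t,\qquad\bar B(t):=U^{4/3}+\frac t{D(t)} .
\]
Let $y(t)=\theta\bar B(t)$ for $\tau\le t\le n$, and $y(t)=0$ for $t<\tau$. Then $y$ is non-decreasing, and $\bar B(t)=o(t)$ for $t\ge\tau$. Call an acquired arm $s$ \emph{live} in period $t$ if $y(t)L_s(t)>s$. The policy replays the arm of the previous period if it is live. Otherwise it replays the oldest live arm. If no arm is live, it queries.

By Lemma~\ref{lem:id}, it suffices to study the null run. Draw independent $\nu_2$-reward sequences for all $s\ge1$ in advance. Let $L^{(s)}_k$ and $N^{(s)}(x)$ be the quantities $L_k$ and $N(x)$ for sequence $s$.

\textbf{Step 1: the number of replays.} Let $I(t)$ count the replays up to period $t$. Then $I(t)=0$ for $t<\tau$. For $t\ge\tau$, with $y=y(t)$,
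\[
I(t)\le\sum_{s\ge1}\big(N^{(s)}(s/y)-1\big).
\]
The summands are independent and vanish for $s\ge\bar\Lambda y$. By monotonicity of $N(\cdot)$ and Lemma~\ref{lem:W}.2, their total mean is at most $y/\theta=\bar B(t)$.

By \eqref{eq:tail}, $\E_2[(N(x)-1)^2e^{\lambda(N(x)-1)}]\le Cx^{-1/2}$ for all small $\lambda>0$. Using $e^u\le1+u+u^2e^u$ for $u\ge0$, and summing over $s<\bar\Lambda y$, we get $\log\E_0e^{\lambda I(t)}\le\lambda y/\theta+C'\lambda^2y$. Chernoff's bound now shows that the event
\[
\mathcal{E}:=\{I(t)\le(1+\eta)\bar B(t)\text{ for all }\tau\le t\le n\}
\]
has $\P_0(\mathcal{E}^c)\le n\exp(-c_\eta U^{4/3})$ for some $c_\eta>0$. This is smaller than any power of $n$.

\textbf{Step 2: the factors of replay periods.} On $\mathcal{E}$, summation by parts gives
\[
\sum_{\text{replay periods }s\le t}\frac1s=\frac{I(t)}t+\sum_{s<t}\frac{I(s)}{s(s+1)}\le o(1)+(1+\eta)\int_1^t\frac{du}{uD(u)} .
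\]
The integral equals $\log(D(1)/D(t))$, and $D(1)/D(t)\le1+1/\eta$. So the replay periods contribute to the product in \eqref{eq:id} a factor of at most
\[
(1+o(1))(1+1/\eta)^\eta\,D(1)/D(t).
\]

\textbf{Step 3: the factors of acquired arms.} Consider an acquired arm $s\ne\pi_t$, last pulled in period $r<t$. It was not live in period $r+1$, or it would have been pulled again. Each of its earlier values $L^{(s)}_k$, $1\le k<N_s(t)$, was live in some period up to $r$. Since $y$ is non-decreasing,
\begin{equation}\label{eq:runmin}
L_s(t)=\min_{1\le k\le N_s(t)}L^{(s)}_k\le\bar\Lambda .
\end{equation}
The product in \eqref{eq:id} is therefore always at most $(en)^{\bar\Lambda}$, and $\mathcal{E}^c$ contributes at most $n^{-2}$ to $p_t$ for large $n$.

Let $t\ge2\tau$, $t'=\lceil(1-\eta)t\rceil$ and $y'=y(t')$. On $\mathcal{E}$ we have $I(t)=o(t)$, so some period in $[t',t)$ is a query, and no arm is live in that period. We claim that $L_s(t)\le s/y'$. If $r\ge t'$, this holds because $s$ was not live in period $r+1$. If $r<t'$, it holds because $s$ was not live at the query just found. By \eqref{eq:runmin},
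\[
L_s(t)\le\xi_s:=L^{(s)}_{N^{(s)}(s/y')} .
\]
The $\xi_s$ are independent, with means $\P_1(y'M\le s)$. For $0<v\le t$ we have $\sum_{v\le s\le t}1/s\le\log(t/v)+\min\{1,1/v\}$. Also $y'\to\infty$, and $y'M\le t$ for large $n$. Thus
\[
\E_0\prod_{s\le t}\Big(1+\frac{\xi_s}s\Big)\le\exp\Big(\E_1\sum_{y'M\le s\le t}\frac1s\Big)\le(1+o(1))\frac t{y'}e^{-\E_1\log M}\le(1+o(1))\frac{\kappa D(t)}{1-\eta}.
\]

\textbf{Conclusion.} Insert Steps 2 and 3 in \eqref{eq:id}. For $t\ge2\tau$,
\[
p_t\le(1+o(1))\,(1+1/\eta)^\eta\,\frac{1+\eta}{1-\eta}\cdot\frac{\kappa U}t+n^{-2}.
\]
The periods before $2\tau$ contribute $o(U^2)$. Summing over $t$, and letting $n\to\infty$ and then $\eta\to0$, shows that the upper limit in Theorem~\ref{thm:exact} is at most $\Delta\kappa$.

\subsection{Lower bound}

By the upper bound, it suffices to consider policies with $\E R_n=\mathcal{O}(U^2)$, so Lemma~\ref{lem:typical} applies. Fix $\sigma\in(0,1)$ and $t\in\mathcal{T}$, and put
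\[
y:=\theta\big(B(t)+t/U^3\big),\qquad v_s:=\E_1\min\Big\{\frac1s,\frac1{yM}\Big\}.
\]
Note that $y\ge U^3$ for large $n$.

Condition on a query in period $s<t$. By Lemma~\ref{lem:W}.1, the process $W(yL_s(r)/s)+\theta(N_s(r)-1)$, $r>s$, is a $\P_0$-submartingale with initial mean $yv_s$. The expected number of replays before $t$ is at most $B(t)\le y/\theta$, and $\E_0L_s(t)=1$. Summing over $s$ gives
\[
\E_0\sum_{\text{query periods }s<t}\frac{f(yL_s(t)/s)}y\ \ge\ \sum_{s<t}(1-\varepsilon_s)v_s-1-\frac{1+U}n .
\]
Now apply Jensen's inequality to \eqref{eq:id}, and use Lemma~\ref{lem:W}.3 for the acquired arms. Omitting $\pi_t$ costs at most $U/y=o(1)$. The factor $1-U^{-2}$ costs $o(1)$, because $\sum_{s<t}v_s\le1+U$. Each replay period $s$ contributes at least $\alpha(s)$. Therefore
\begin{equation}\label{eq:sharp}
\log\frac{p_t}{Q(t)}\ge\sum_{s<t}v_s-1+\sum_{s<t}\varepsilon_s\big(\alpha(s)-v_s\big)-o(1).
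\end{equation}

For the first sum, note that $\int_0^t\min\{1/u,1/v\}\,du\ge1+\log(t/v)$ for every $v>0$. Also $\E_1\int_0^1\min\{1/u,1/(yM)\}\,du\to0$ by dominated convergence. Comparing the sum with the integral over $[1,t]$,
\[
\sum_{s<t}v_s\ge1+\log(t/y)-\E_1\log M-o(1).
\]

For the second sum, let $s\le t/U^4$. Then $sv_s\le\E_1\min\{1,1/(\theta UM)\}=o(1)$, so $\alpha(s)-v_s\ge\sigma\alpha(s)$ for large $n$. For $s>t/U^4$ we have $\alpha(s)-v_s\ge-s^{-2}$, and these errors total $o(1)$. As $t\in\mathcal{T}$, the second sum is at least $\sigma H(t)-o(1)$.

Hence \eqref{eq:sharp} yields
\[
p_t\ge(1-o(1))\,\frac{\kappa\,e^{\sigma H(t)}}{B(t)+t/U^3}\qquad(t\in\mathcal{T}).
\]
By \eqref{eq:CS} and \eqref{eq:budget}, $\sum_tp_t\ge(1-o(1))\sigma\kappa U^2$. Let $\sigma\uparrow1$. \done

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Part 2 follows from Proposition~\ref{prop:stock}.1 as in the proof of Theorem~\ref{thm:all}, since $F_n\le U$.

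For part 1, fix $\eta>0$ and a nonempty finite set $J$ of indices with $\rho_i<\infty$. All these instances have the same null run, so $B$, $H$ and $\mathcal{T}$ do not depend on $i$. Below, $c'$ and $C'$ are absolute constants.

Instance $i$ has $\E_2\Lambda^2=1+4^{1-i}$. So Lemma~\ref{lem:coarse} applies with $m_i=4^{i-1}$ and $\chi=e$. With $y_t^{(i)}=B_{m_i}(t)+t/U^3$, it gives $p_t\ge c'e^{H(t)}/y_t^{(i)}$ for $t\in\mathcal{T}$ and large $n$. On the other hand, $\sum_tp_t\le4m_i(\rho_i+\eta)U^2$ for large $n$. By \eqref{eq:CS},
\[
\frac1{\rho_i+\eta}\le C'\sum_{t\in\mathcal{T}}\frac{m_iy_t^{(i)}e^{-H(t)}}{t^2}.
\]
An arm pulled $N\ge1$ times accounts for $N-1$ replays, and $\sum_im_i\mathbf{1}\{N>m_i\}\le\frac43(N-1)$. Thus $\sum_im_iB_{m_i}(t)\le\frac43B(t)$. Sum over $i\in J$, apply \eqref{eq:budget}, and let $n\to\infty$. The result is $\sum_{i\in J}1/(\rho_i+\eta)\le\frac43C'$. As $J$ and $\eta$ are arbitrary, the claim follows. \done

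\section{Proof of Theorem~\ref{thm:anytime}}\label{app:anytime}

Apply Lemma~\ref{lem:coarse} with $m=1$ and $y=1+B(t)$. Since $H(t)-H(y)\le cB(t)/y\le c$, we get $p_t\gtrsim(1+B(t))^{-c}e^{H(t)}$. Lemma~\ref{lem:budget} with $\sigma=1/c$ then gives
\[
\sum_{t\ge1}t^{-2}p_t^{-1/c}\lesssim\sum_{t\ge1}\frac{(1+B(t))e^{-H(t)/c}}{t^2}<\infty .
\]
Let $c<1$. The average of $p_t^{-1/c}$ over $n/2<t\le n$ is $o(n)$. By convexity, $n^c$ times the average of $p_t$ over this range tends to infinity. So $\E R_n/n^{1-c}\to\infty$.

Let $c=1$. By Cauchy--Schwarz,
\[
\Big(\sum_{\sqrt n<t\le n}\frac1t\Big)^2\le\Big(\sum_{t\le n}p_t\Big)\sum_{t>\sqrt n}\frac1{t^2p_t}.
\]
The left side has order $\log^2n$, and the last sum tends to $0$. So $\E R_n/\log^2n\to\infty$. \done

\section{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}

Let $m=\mathcal{O}(n^\beta)$ be the capacity, and fix $t\in[n/2,n]$. Split the integers in $(\lceil n^\beta U^5\rceil,\,t-1]$ into $\mathcal{O}(U^2)$ consecutive blocks $(u,u']$ with $u'\le(1+1/U)u$.

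For one block, the sum $\sum_{u<s\le u'}W(L_s(r))$ equals $u'-u$ at $r=u+1$. By Lemma~\ref{lem:W}.1, each period lowers its $\P_0$-expectation by at most $\theta$. So at $r=u'+1$ its expectation is at least $(1-\theta)(u'-u)$.

After period $u'$, at most $m$ of the block's likelihood ratios can change. Since $-z/n\le f(z)\le U$ and $\E_0L_s(r)=1$,
\[
\E_0\sum_{u<s\le u'}f(L_s(t))\ge\Big(1-\theta-\frac2n\Big)(u'-u)-mU .
\]
On this block $a_s\ge c/u'$. So Lemma~\ref{lem:W}.3 with $y=u'/c$ gives
\[
\log\big(1+a_sL_s(t)\big)\ge(1-U^{-2})\,\frac c{u'}\,f(L_s(t)).
\]
Summed over the blocks, $\sum(u'-u)/u'=(1-\beta-o(1))U$ and $\sum mU/u'=o(1)$. Omitting $\pi_t$ costs $o(1)$, as $f\le U$. Jensen's inequality in \eqref{eq:id} now gives
\[
p_t\ge Q(t)\,n^{c(1-\theta)(1-\beta)-o(1)} .
\]
Sum over $n/2\le t\le n$ and use $Q(t)\asymp n^{-c}$. \done

\end{document}
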